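# Choosing the Rank Threshold After the Audit: A Sharp Cube-Root Boundary for Privacy Auditing with Natural Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossi et al. (2026) audit the differential privacy (DP) of a trained model by ranking each of $m$ training identifiers against $c-1$ generated alternatives and counting how many reach the top $r$. Their theorem requires $r$ to be fixed in advance. We prove a bound that holds for **all rank thresholds simultaneously**, for every $(\varepsilon,\delta)$-DP mechanism and under arbitrary dependence between the ranks. Its leading term equals the optimal bound for a single threshold. For fixed $\varepsilon>0$, reporting the best of all $c-1$ thresholds without any multiple-testing correction is asymptotically valid *if and only if* $c=o(m^{1/3})$ and $\delta=o(1/\sqrt{mc})$. When $c\gg m^{1/3}$, the same procedure rejects some correct pure-DP mechanism with probability tending to one. In that regime, with $\delta=o(1/m)$, the necessary and sufficient correction factor is $(\log(\min(c,m)^3/m))^{1+o(1)}$, in place of Bonferroni's $c-1$.

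## 1 Introduction

Privacy audits turn a successful attack into a lower confidence bound on the DP parameter $\varepsilon$. Steinke et al. (2023) showed that one training run suffices for this. Rossi et al. (2026) observed that hashes and similar random strings in the training data, called *natural identifiers* (NIDs), can serve as canaries for a model that has already been trained. The auditor samples *generated identifiers* (GIDs) from the same distribution, ranks each NID among its GIDs, and counts the NIDs of rank at most $r$.

The useful value of $r$ depends on how the model leaks. One model may single out the true identifier, while another only narrows it down to half of the candidates. An auditor who does not know which is the case would like to try every $r$ and report the best result. Existing guarantees then call for a union bound or a split of the data. Both are costly here, since GIDs are unlimited and NIDs are scarce.

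We determine when this cost can be avoided. **A private mechanism cannot be extremal for two rank thresholds at once, and its loss at the second threshold offsets the auditor's gain from trying it.** We make this quantitative by constructing a single martingale that dominates the standardized counts at all thresholds, up to a small error. The cancellation works as long as the thresholds satisfy $\min(r,c-r)/c\gg m^{-1/3}$, and it fails beyond that point.

Our contributions are the following.

1. We extend the rank bound of Rossi et al. from one threshold to a continuum of thresholds, with the optimal leading term and a non-asymptotic error bound (Theorem 1).
2. We give an audit that covers every threshold for any number of GIDs and corrects only the extreme thresholds (Theorem 2).
3. We prove that our conditions on the thresholds and on $\delta$ are necessary, and that the exponent of the correction is optimal (Theorem 3).

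## 2 Background

**Differential Privacy.** A mechanism $M$ is $(\varepsilon,\delta)$-DP under replacement if $\mathbb P[M(s)\in E]\le e^\varepsilon\,\mathbb P[M(s')\in E]+\delta$ for every event $E$ and all inputs $s,s'$ that differ in one coordinate.

**Auditing with a Fixed Threshold.** For $\delta=0$, Theorem 1 of Rossi et al. dominates the number of top-$r$ hits by a sum of independent Bernoulli variables of mean $re^\varepsilon/(c-1+e^\varepsilon)$. The bounds of Swanberg et al. (2025) for general attacks give the smaller mean
$$p_r=\frac{re^\varepsilon}{c-r+re^\varepsilon}.\tag{1}$$
This constant is optimal. We use it as our baseline and do not claim it as new.

For $\delta>0$, Rossi et al. add a term that is at least $\delta mc$ times the binomial tail, and Swanberg et al. have a term without the factor $c$. Other work treats $f$-DP (Mahloujifar et al., 2025; Xiang et al., 2025), the limits of one-run audits (Keinan et al., 2025), and distribution shift in zero-run audits (Cebere et al., 2026). To our knowledge, none of these results permits choosing $r$ from the observed ranks.

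**Selection Bias in Audits.** Dorseuil et al. (2026) show that published audits lose their stated confidence by optimizing a score threshold or the number of guesses. They repair this with Bonferroni corrections, uniform confidence bands and data splitting. We show that the *rank* threshold behaves differently.

**Related Ideas in Statistics.** Pure DP bounds posterior odds in the same way as Rosenbaum's sensitivity model for matched observational studies. In that model, Fogarty and Small (2016) gain power because one hidden confounder need not be the worst case for several outcomes. Our starting point is the analogous observation for rank thresholds. The minimum binomial p-value over thresholds is a statistic of the type introduced by Berk and Jones (1979). Under a uniform null it always needs a correction, as quantified by Dümbgen and Wellner (2014).

## 3 Calibrated Ranks

### 3.1 Why Thresholds Compete

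Write $\lambda=e^\varepsilon$. Under pure DP, the posterior probabilities of two candidates differ by a factor of at most $\lambda$. Equality in (1) therefore requires weight $\lambda$ on each of the first $r$ candidates and weight $1$ on each of the others. The posterior can have this shape for only one $r$.

The following heuristic locates the boundary. Suppose that $u=r/c$ is small and the posterior is extremal at $2r$. The expected top-$r$ count then falls short of $mp_r$ by an amount of order $mu^2$, while its standard deviation has order $\sqrt{mu}$. The shortfall dominates when $mu^3\gg1$. A proof must also handle arbitrarily close thresholds, posteriors that depend on the other identifiers, and $\delta>0$.

### 3.2 Formalizing the Audit

Let $S_1,\dots,S_m$ be independent, where $S_i$ has a known law $\mu_i$ with full support on a finite set $V_i$. The mechanism, composed with the attack, outputs $T=M(S)$, which consists of a ranking of each $V_i$. Using independent uniform variables $\xi_i\in(0,1)$, define
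$$U_i=\mu_i(\text{candidates ranked before }S_i)+\xi_i\,\mu_i(S_i),\qquad X_i=\frac{\lambda U_i}{1-U_i+\lambda U_i}.$$
We call $X_i$ the *calibrated rank*. For $p\in(0,1)$, the hit count and its binomial p-value are
$$N(p)=\#\{i:X_i\le p\},\qquad \pi(p)=\sum_{k\ge N(p)}\binom mk p^k(1-p)^{m-k}.$$

In the *uniform setting*, each $\mu_i$ is uniform on $c$ candidates. Then $N(p_r)$ is exactly the number of NIDs of rank at most $r$, whatever the values of the $\xi_i$.

## 4 DP Auditing with All Rank Thresholds

We now state the main result. All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $M$ be $(\varepsilon,\delta)$-DP under replacement with $\varepsilon>0$. Let $\tau\in(0,1/2)$ and put $B=(1-e^{-\varepsilon})\sqrt{m\tau^3}$. Then, for every $\alpha\in(0,1)$,*
$$\mathbb P\big[\exists\,p\in[\tau,1-\tau]:\ \pi(p)\le\alpha\big]\ \le\ \alpha+C\,\frac{\varepsilon+\log(2+B)}{B}+C\left(\frac{\delta^2m}{\tau}\right)^{1/4}.$$

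The coefficient of $\alpha$ is one, as it would be for a threshold fixed in advance. The bound involves neither the number of thresholds nor the sizes of the candidate sets.

In the uniform setting, the choice $\tau=e^{-\varepsilon}/c$ covers all of $r=1,\dots,c-1$. For fixed $\varepsilon$ this gives
$$\mathbb P\Big[\min_{1\le r<c}\pi(p_r)\le\alpha\Big]\le\alpha+O\Big(\sqrt{c^3/m}\,\log(2+m/c^3)+(\delta^2mc)^{1/4}\Big).\tag{2}$$
The $\delta$-term vanishes once $\delta\sqrt{mc}\to0$. The single-threshold bound of Rossi et al. needs $\delta mc\to0$ to preserve the level.

**Lower Bounds on $\varepsilon$.** Let $\hat\varepsilon_r$ be the supremum of the values of $\varepsilon$ for which $\pi(p_r)\le\alpha$, or zero if there are none. The top-$r$ count does not depend on the hypothesized $\varepsilon$, so $\pi(p_r)$ is nondecreasing in it. Hence (2) also bounds the probability that $\max_r\hat\varepsilon_r$ exceeds the true parameter.

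**An Example: List Randomized Response.** Fix a list size $r$. For each $i$ independently, draw a rank with probability proportional to $\lambda$ on $\{1,\dots,r\}$ and to $1$ elsewhere. Put $S_i$ at that rank and order the other candidates uniformly at random. Replacing $S_i$ changes the probability of any ranking by a factor of at most $\lambda$, so this mechanism, denoted $\mathrm{LRR}_r$, is $\varepsilon$-DP. Its top-$r$ count is exactly $\mathrm{Bin}(m,p_r)$.

Every rank has probability below $1/r$ under $\mathrm{LRR}_r$. For $r\ge2$ and $m\to\infty$, the bound of Rossi et al. therefore certifies at most $\log\frac{c-1}{r-1}$, at any threshold and however large $\varepsilon$ is. For $c=32$ and $r=16$, this is below $0.73$. The constant (1) has the same limitation when used at threshold $1$. In contrast, the maximum over all thresholds converges to $\varepsilon$ without knowledge of the list size.

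## 5 The Price of Unlimited Candidates

When $c$ is very large, Theorem 1 gives no useful bound at the extreme thresholds. A logarithmic weight on those thresholds alone is enough.

**Theorem 2.** *Fix $\varepsilon>0$, $\alpha\in(0,1)$ and $\gamma>1$. As $m\to\infty$, let $\delta=o(1/m)$, and let $g\to\infty$ with $g=o(m)$. Writing $\bar p=\min(p,1-p)$, define*
$$\omega(p)=\begin{cases}1,& m\bar p^{\,3}\ge g,\\[2pt] \big(\log\frac{g^2}{m\bar p^{\,3}}\big)^{\gamma},& m\bar p^{\,3}<g.\end{cases}$$
*Then, uniformly over candidate sets, priors and $(\varepsilon,\delta)$-DP mechanisms,*
$$\mathbb P\big[\exists\,p\in(0,1):\ \omega(p)\,\pi(p)\le\alpha\big]\le\alpha+o(1).$$

To state the converse, consider the uniform setting with thresholds $r_0\le r\le c-r_0$, where $1\le r_0\le c/2$. The parameters $c$, $r_0$ and $\delta$ may depend on $m$. Put $u=r_0/c$ and define the worst-case false rejection probability
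$$A_m(t)=\sup_{M\ (\varepsilon,\delta)\text{-DP}}\ \mathbb P\Big[\min_{r_0\le r\le c-r_0}\pi(p_r)\le t\Big].$$

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) For each fixed $\alpha\in(0,1)$, we have $A_m(\alpha)\to\alpha$ if and only if $mu^3\to\infty$ and $\delta^2m/u\to0$.*

*(b) Suppose that $mu^3\to0$, and put $H=-\log\big(m\max(u,1/m)^3\big)$. For each fixed $\gamma\in(0,1)$, we have $A_m(H^{-\gamma})\to1$. If $\delta=o(1/m)$, then for each fixed $\gamma>1$ we have $A_m(H^{-\gamma})\to0$.*

Taking $r_0=1$ gives the statements in the abstract. Part (b) shows that a common cutoff for the p-values must shrink by a factor $H^{1+o(1)}$, and that such a factor suffices.

## 6 Discussion and Conclusions

A rank audit can use its data both to choose the threshold and to certify $\varepsilon$. For small enough $\delta$, this has no asymptotic cost exactly when the thresholds stay a fraction much larger than $m^{-1/3}$ away from both ends of the ranking. Generating more GIDs does not by itself create a multiplicity problem. The cost comes from searching the extreme thresholds that the additional GIDs make available, and that cost is logarithmic.

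## A Further Theory and Proofs

Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, $\mathrm{KL}$ is the binary relative entropy, and
$$\kappa=1-\frac1\lambda,\qquad \ell_p=1-\kappa p,\qquad \sigma_p=\sqrt{p(1-p)},\qquad Z(p)=\frac{N(p)-mp}{\sigma_p\sqrt m}.$$
We use the following known results.

- **(F1)** (Berry–Esseen.) A standardized $\mathrm{Bin}(m,p)$ variable is within Kolmogorov distance $1/(\sigma_p\sqrt m)$ of $\Phi$. In particular, $|\pi(p)-\bar\Phi(Z(p))|\le1/(\sigma_p\sqrt m)$.
- **(F2)** (Fan et al., 2013, Theorem 3.1.) Suppose that martingale differences are bounded by $b\le1/2$ and their conditional variances sum to $1$. Then their sum is within Kolmogorov distance $C'b\log(1/b)$ of $\Phi$, for an absolute constant $C'$.
- **(F3)** (Zubkov and Serov, 2012.) For integers $0\le k\le m$, we have $\mathbb P[\mathrm{Bin}(m,p)\ge k]\ge\bar\Phi\big(\sqrt{2m\,\mathrm{KL}(k/m\|p)}\big)$.
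- **(F4)** (Dümbgen and Wellner, 2014, Lemma 3.1.) Let $\hat G$ be the empirical distribution function of $m$ independent uniform variables. If $\log\frac p{1-p}$ varies by $w$ over an interval $I$, then $\mathbb P[\sup_{p\in I}m\,\mathrm{KL}(\hat G(p)\|p)>y]\le2\exp(-e^{-w}y)$.
- **(F5)** (Mallows, 1968.) Multinomial cell counts satisfy $\mathbb P[n_j\le t_j\text{ for all }j]\le\prod_j\mathbb P[n_j\le t_j]$.

### A.1 Consequences of Differential Privacy

Following Steinke et al. (2023), we condition on the output and reveal the secrets one at a time. Let $\mathcal F_i$ be generated by $T,U_1,\dots,U_i$. Given $\mathcal F_{i-1}$, let $q_i$ be the density of $U_i$, and let $f_i$ and $G_i$ be the density and distribution function of $X_i$. Define
$$\Delta_i(p)=p-G_i(p),\qquad d_i=\int_0^1\!\!\int_0^1\big(q_i(x)-\lambda q_i(y)\big)_+\,dx\,dy\ \in[0,1].$$

**Lemma 1.** *We have $\mathbb E d_i\le\delta$. For $0<p\le p'<1$, we have $\Delta_i(p)\ge-d_i$ and*
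$$\kappa(p'-p)\,p(1-p')\le(1-p')\,\Delta_i(p)_++p\,\Delta_i(p')_++d_i.\tag{3}$$
*Moreover,*
$$\int_0^1\big(f_i(p)-\ell_p^{-2}\big)_+dp\le d_i,\qquad\int_0^1\big((\lambda\ell_p)^{-2}-f_i(p)\big)_+dp\le d_i.\tag{4}$$

*Proof.* Conditioning on $\mathcal F_{i-1}$ amounts to conditioning on $T$, $S_{<i}$ and the independent variables $\xi_{<i}$. Fix $S_{<i}=s$, and put
$$K_v(t)=\mathbb P[T=t\mid S_{<i}=s,\ S_i=v],\qquad K=\sum_v\mu_i(v)K_v.$$
By Bayes' rule, $q_i$ equals $K_v(T)/K(T)$ on the interval of length $\mu_i(v)$ that belongs to candidate $v$. By independence, the $K_v$ are mixtures over $S_{>i}$ with common weights, so any two of them satisfy the DP inequality. Hence
$$\mathbb E[d_i\mid S_{<i}=s]=\sum_{v,v'}\mu_i(v)\mu_i(v')\sum_t\big(K_v(t)-\lambda K_{v'}(t)\big)_+\le\delta.$$

Now drop the index $i$. The value $U=u$ that corresponds to $X=p$ satisfies
$$\lambda u=\frac p{\ell_p},\qquad1-u=\frac{1-p}{\ell_p},\qquad\frac{du}{dp}=\frac1{\lambda\ell_p^2}.$$
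Let $u'$ correspond to $p'$. Integrating $q(x)-\lambda q(y)$ over $[0,u]\times[u',1]$ gives $(1-u')G(p)-\lambda u(1-G(p'))\le d$. Multiply by $\ell_p\ell_{p'}$ and substitute $G(p)=p-\Delta(p)$ to obtain
$$\kappa(p'-p)\,p(1-p')\le\ell_p(1-p')\Delta(p)+\ell_{p'}\,p\,\Delta(p')+\ell_p\ell_{p'}d.$$
Since $0<\ell_p,\ell_{p'}\le1$, this implies (3). Taking $p'=p$ gives $\Delta(p)\ge-d$.

Finally, Jensen's inequality in each of the two variables gives $\int(q-\lambda)_+\le d$ and $\int(1-\lambda q)_+\le d$. Changing variables from $u$ to $p$ yields (4). $\square$

**Lemma 2.** *There are independent uniform variables $\zeta'_1,\dots,\zeta'_m$, independent of $T$, such that with probability at least $1-m\delta$ we have $X_i\ge\zeta_i'$ for all $i$.*

*Proof.* Since $G_i$ is continuous, $\zeta_i=G_i(X_i)$ is uniform given $\mathcal F_{i-1}$. The same then holds for $\zeta_i'=(\zeta_i-d_i)\bmod1$. If $\zeta_i\ge d_i$, Lemma 1 gives $\zeta'_i\le G_i(X_i)-d_i\le X_i$. The remaining event has probability $\mathbb Ed_i\le\delta$. $\square$

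For $\delta=0$, Lemma 2 recovers Theorem 1 of Rossi et al. with the constant (1), including unequal $r_i$ and $|V_i|$.

### A.2 One Martingale for All Thresholds

The next proposition is the main step. For each identifier, the martingale follows the threshold at which the current posterior is closest to extremal.

**Proposition 1.** *Let $\mathcal P\subset[\tau,1-\tau]$ be finite and nonempty, and put $D=\sum_id_i/(\sigma_\tau\sqrt m)$. There are martingale differences $Y_i$ with $|Y_i|\le1/\sigma_\tau$ and $\mathbb E[Y_i^2\mid\mathcal F_{i-1}]=1$ such that $W=m^{-1/2}\sum_iY_i$ satisfies*
$$\mathbb P\big[Z(p)>W+2D+x\big]\le\exp\big(-\kappa\sqrt m\,\sigma_\tau\sigma_p^2\,x/5\big)\qquad\text{for all }p\in\mathcal P,\ x\ge0.$$

*Proof.* Condition on $\mathcal F_{i-1}$ and drop the index $i$. With the uniform variable $\zeta=G(X)$, define
$$\psi_p=\frac{\mathbf 1[X\le p]-p}{\sigma_p},\qquad\chi_p=\frac{\mathbf 1[\zeta\le p]-p}{\sigma_p},\qquad\nu(p)=\frac{\Delta(p)_+}{\sigma_p}.$$
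Let $s$ be the smallest minimizer of $\nu$ over $\mathcal P$, and set $Y=\chi_s$. Since $s$ is $\mathcal F_{i-1}$-measurable, $Y$ has mean $0$ and variance $1$. Also $|Y|\le1/\sigma_\tau$.

Fix $p\in\mathcal P$ and write $\Gamma=\nu(p)+d/\sigma_\tau$. From $\Delta(p)\ge-d$ we get
$$\mathbb E[\psi_p-Y]=-\frac{\Delta(p)}{\sigma_p}\le-\nu(p)+\frac d{\sigma_\tau},\qquad\frac{|\Delta(p)|}{\sigma_p}\le\Gamma.\tag{5}$$

We bound the second moment of $\psi_p-Y$ in two parts. Almost surely $\mathbf 1[X\le p]=\mathbf 1[\zeta\le G(p)]$, so
$$\kappa\sigma_\tau\sigma_p^2\ \mathbb E(\psi_p-\chi_p)^2=\kappa\sigma_\tau|\Delta(p)|\le\sigma_\tau\sigma_p\Gamma\le\Gamma/4.\tag{6}$$

Next let $a=\min(p,s)$ and $b=\max(p,s)$. The correlation of $\chi_a$ and $\chi_b$ is $\rho=\sqrt{a(1-b)/(b(1-a))}$. Thus
$$\mathbb E(\chi_p-\chi_s)^2=2(1-\rho)\le2(1-\rho^2)=\frac{2(b-a)\,a(1-b)}{\sigma_p^2\sigma_s^2}.$$
By Cauchy–Schwarz,
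$$(1-b)\sigma_a+a\sigma_b=\sqrt{a(1-b)}\,\Big(\sqrt{(1-a)(1-b)}+\sqrt{ab}\Big)\le\sqrt{a(1-b)}\le\sigma_s.$$
Since $\nu(s)\le\nu(p)$, inequality (3) now gives $\kappa(b-a)a(1-b)\le\nu(p)\sigma_s+d$. Using $\sigma_s\ge\sigma_\tau$, we conclude that
$$\kappa\sigma_\tau\sigma_p^2\ \mathbb E(\chi_p-\chi_s)^2\le\frac{2\sigma_\tau(\nu(p)\sigma_s+d)}{\sigma_s^2}\le2\Gamma.\tag{7}$$

Put $\theta=\kappa\sigma_\tau\sigma_p^2/5$. By (6) and (7),
$$\theta\,\mathbb E(\psi_p-Y)^2\le\tfrac25\big(\tfrac14+2\big)\Gamma\le\Gamma.$$
Also $\theta|\psi_p-Y|\le2\theta/\sigma_\tau\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (5) yields
$$\mathbb E\,e^{\theta(\psi_p-Y)}\le1+\theta\big(-\nu(p)+d/\sigma_\tau\big)+\theta\Gamma\le e^{2\theta d/\sigma_\tau}.$$
The number $\theta$ is deterministic and $d_i$ is $\mathcal F_{i-1}$-measurable. Iterating over $i$ therefore gives $\mathbb E\exp\big(\theta\sqrt m\,(Z(p)-W-2D)\big)\le1$, and Markov's inequality completes the proof. $\square$

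### A.3 Proof of Theorem 1

We may assume $B\ge2$, since otherwise the bound is trivial for $C\ge2$. Put $L=45\log(\lambda B)\ge12$ and $x=L/B$.

**Step 1: a grid.** For each integer $j\ge1$ with $j\tau<1/2$, cut $[j\tau,\min((j+1)\tau,1/2)]$ into $\lceil\lambda B^2j\rceil$ equal *lower cells*. Their reflections about $1/2$ are the *upper cells*. These cells have *level* $j$, and all the cells together cover $[\tau,1-\tau]$. The *anchor* of a cell is its endpoint farther from $1/2$.

A cell $I$ of level $j$ has length $h\le\tau/(\lambda B^2j)$. Its points satisfy $\sigma_p^2\ge j\tau/2$ and $\min(p,1-p)\le2j\tau$. Put $y_j=x\sqrt{mj\tau}$. Since $\sqrt{m\tau}=B/(\kappa\tau)\ge Bj$, we have
$$y_j\ge Lj,\qquad\frac{y_j^2}{mh}\ge Lj,\qquad12\lambda\kappa j\tau\,mh\le\frac{12\sqrt{m\tau}}B\le y_j.\tag{8}$$

Apply Proposition 1 to the set of anchors. For the anchor $a$ of $I$, the exponent is at least $Bjx/(10\sqrt2)$. So, except with probability $e^{-Lj/15}$,
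$$Z(a)\le W+2D+x.\tag{9}$$

**Step 2: comparison with a uniform sample.** Using fresh randomness, set $X_i'=X_i$ with probability $\min(1,1/f_i(X_i))$. Otherwise, draw $X_i'$ from the density proportional to $(1-f_i)_+$. Add this randomness to $\mathcal F_i$, which leaves the conditional laws of later ranks unchanged. Each $X_i'$ is uniform given $\mathcal F_{i-1}$, so the $X'_i$ are independent and uniform. Let $N'(p)=\#\{i:X'_i\le p\}$.

For a lower cell, let $J_I$ count the indices with $X_i\in I$ and $X_i\ne X_i'$. For an upper cell, let it count those with $X'_i\in I$ and $X_i\ne X_i'$. The conditional probability that $i$ is counted is $\int_I(f_i-1)_+$ in the first case and $\int_I(1-f_i)_+$ in the second. We have
$$\ell_p^{-2}-1\le6\kappa p\quad(p\le\tfrac12),\qquad1-(\lambda\ell_p)^{-2}\le2\lambda\kappa(1-p),$$
where the second bound uses $\lambda\ell_p=1+\lambda\kappa(1-p)$. By (4), the conditional probability is at most $a_i=12\lambda\kappa j\tau h+d_i$ in both cases.

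It follows that $\mathbb E\exp(J_I-2\sum_ia_i)\le1$. By (8) and Markov's inequality, except with probability $e^{-Lj}$,
$$J_I\le3y_j+2\sum_id_i.\tag{10}$$

**Step 3: oscillation of the uniform sample.** Let $n(t)$ count the $X_i'\in I$ within distance $t$ of the anchor. The process $(n(t)-mt)/(1-t)$ is a martingale on $[0,h]$, and $h\le1/2$. Apply Doob's inequality to its exponential, together with Bernstein's bound on the moment generating function of $n(h)$. This gives
$$\sup_{p\in I}\big|N'(p)-N'(a)-m(p-a)\big|\le y_j,\tag{11}$$
except with probability $2\exp\big(-y_j^2/(8mh+4y_j/3)\big)$. By (8), this is at most $2e^{-Lj/10}$.

**Step 4: all thresholds at once.** There are at most $4\lambda B^2j$ cells of level $j$. So (9), (10) and (11) hold for all cells, except with probability
$$16\sum_{j\ge1}\lambda B^2j\,(\lambda B)^{-3j}\le32/B.$$

On this event, let $p$ lie in a cell $I$ with anchor $a$ and level $j$. For a lower cell, $N(p)-N(a)\le N'(p)-N'(a)+J_I$. For an upper cell, $N(a)-N(p)\ge N'(a)-N'(p)-J_I$. In both cases,
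$$N(p)-mp\le N(a)-ma+4y_j+2\sum_id_i.$$
Divide by $\sigma_p\sqrt m$ and use $1\ge\sigma_a/\sigma_p\ge1-h/\tau\ge1-B^{-2}$. We obtain
$$Z(p)\le W+|W|/B^2+7x+4D\qquad\text{for all }p\in[\tau,1-\tau].$$

Put $\eta=(\delta^2m/\tau)^{1/4}$. Lemma 1 gives $\mathbb ED\le\sqrt2\,\eta^2$, so $\mathbb P[D>\eta]\le\sqrt2\,\eta$. Also $\mathbb P[|W|>B]\le B^{-2}$. Hence, except with probability $33/B+\sqrt2\,\eta$,
$$\sup_{p\in[\tau,1-\tau]}Z(p)\le W+8x+4\eta.\tag{12}$$

Finally, $1/(\sigma_\tau\sqrt m)\le\sqrt2\,\kappa\tau/B\le1/B$. Suppose that (12) holds and $\pi(p)\le\alpha$ for some $p\in[\tau,1-\tau]$. By (F1), and because $\bar\Phi$ is decreasing and 1-Lipschitz,
$$\bar\Phi(W)\le\alpha+1/B+8x+4\eta.$$
By (F2) with $b=1/B$, this event has probability at most $\alpha+1/B+8x+4\eta+C'(\log B)/B$. Since $x=45(\varepsilon+\log B)/B$, the theorem follows. $\square$

### A.4 Proof of Theorem 2

Take $\tau=(g/m)^{1/3}$. Then $B=\kappa\sqrt g\to\infty$ and $\delta^2m/\tau\to0$. By Theorem 1, the range $[\tau,1-\tau]$ contributes at most $\alpha+o(1)$.

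For the remaining $p$, Lemma 2 lets us replace the $X_i$ by independent uniform variables. Outside an event of probability $m\delta=o(1)$, this can only decrease the p-values.

Fix $w>0$ with $\gamma'=\gamma e^{-2w}>1$. For sufficiently small $t$, (F3) shows that $\pi(p)\le t$ implies $m\,\mathrm{KL}(N(p)/m\|p)>e^{-w}\log(1/t)$. By (F4), the probability that this happens somewhere in an interval of logit-length $w$ is at most $2t^{\exp(-2w)}$.

Cut $(0,\tau)$ into such intervals, numbered $k=0,1,\dots$ starting from $\tau$, and treat $(1-\tau,1)$ symmetrically. On the $k$-th interval, $\bar p\le2\tau e^{-kw}$, so $\omega(p)\ge(\log(g/8)+3kw)^\gamma$. For large $m$, these intervals contribute at most
$$4\sum_{k\ge0}\big(\log(g/8)+3kw\big)^{-\gamma'}\longrightarrow0.\qquad\square$$

### A.5 Proof of Theorem 3

In this proof, implicit constants may depend on $\varepsilon$. Every allowed threshold satisfies $\min(p_r,1-p_r)\ge u/\lambda$. In part (b), we have $H\to\infty$ and $H\le2\log m$.

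**Part (b), $\gamma>1$.** By Lemma 2, with probability at least $1-1/H-m\delta$, all $p<1/(mH)$ have $N(p)=0$ and hence $\pi(p)=1$. For $p>1-1/(mH)$, we always have $\pi(p)\ge p^m\ge1-1/H$. The remaining thresholds satisfy $\bar p\ge\max(u,1/m)/(\lambda H)$.

Apply Theorem 2 with $g=H$ and an exponent $\gamma_1\in(1,\gamma)$. On the remaining thresholds,
$$\omega(p)\le(H+5\log H+3\varepsilon)^{\gamma_1}=o(H^\gamma).$$
Thus $\limsup A_m(H^{-\gamma})\le\alpha$ for every $\alpha>0$.

**Part (b), $\gamma<1$.** We construct many nearly independent thresholds at which one mechanism is nearly extremal. Put
$$v=\max(u,m^{-1/2}),\qquad Q=\lceil H^2\rceil,\qquad k=\Big\lfloor\frac H{40\log H}\Big\rfloor,\qquad r_j=Q^{j-1}\lceil cv\rceil\quad(1\le j\le k),$$
and let $u_j=r_j/c$. Then $v\le u_1\le2v$ and $mv^3\le e^{-H/4}$, so $mu_k^3\le8e^{-H/4}Q^{3k}\to0$. In particular, every $r_j$ is an allowed threshold for large $m$.

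Use the mechanism $\mathrm{LRR}_{r_k}$. Let $N_j$ be the top-$r_j$ count, with $N_0=0$, and put $s_j=\sigma_{p_{r_j}}\sqrt m$. Uniformly in $j$, we have $s_j^2\sim\lambda mu_j\ge\sqrt m$. Since $\mathbb EN_j=m\lambda u_j/(1+(\lambda-1)u_k)$,
$$0\le\frac{mp_{r_j}-\mathbb EN_j}{s_j}=O\big(u_k\sqrt{mu_j}\big)=o(1).$$
By Chebyshev's inequality, $N_{j-1}-\mathbb EN_{j-1}\ge-s_j$ for all $j$, except with probability $O(k/Q)=o(1)$.

The increments $n_j=N_j-N_{j-1}$ are multinomial cell counts with variances $(1+o(1))s_j^2$. Define $z$ by $\bar\Phi(z)=H^{-\gamma}/2$, so that $z^2\sim2\gamma\log H$. By (F1), uniformly in $j$,
$$\mathbb P\big[n_j-\mathbb En_j>(z+2)s_j\big]\ge\bar\Phi\big((1+o(1))(z+2)\big)-O(m^{-1/4})=H^{-\gamma+o(1)}.$$
By (F5), the probability that none of these $k$ events occurs is at most $\exp(-kH^{-\gamma+o(1)})\to0$.

So with probability tending to one, some $j$ has $Z(p_{r_j})\ge z$. For that $j$ and large $m$, (F1) gives $\pi(p_{r_j})\le H^{-\gamma}/2+O(m^{-1/4})\le H^{-\gamma}$.

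**Part (a), sufficiency.** Theorem 1 with $\tau=u/\lambda$ gives $\limsup A_m(\alpha)\le\alpha$. Under $\mathrm{LRR}_{r_0}$, the top-$r_0$ count is $\mathrm{Bin}(m,p_{r_0})$, whose variance diverges. By (F1), $\liminf A_m(\alpha)\ge\alpha$.

**Part (a), necessity.** Suppose first that $mu^3\to\Lambda<\infty$ along a subsequence. If $\Lambda=0$, part (b) gives $A_m(\alpha)\to1$ along it.

If $\Lambda>0$, then $u\to0$ and $mu\to\infty$, and the threshold $2r_0$ is eventually allowed. Use $\mathrm{LRR}_{2r_0}$. By the Lindeberg central limit theorem, $(Z(p_{2r_0}),Z(p_{r_0}))$ converges to a Gaussian vector with means $(0,-(\lambda-1)\sqrt{\lambda\Lambda})$, unit variances and correlation $1/\sqrt2$. Its first coordinate exceeds $\bar\Phi^{-1}(\alpha)$ with probability $\alpha$. With positive probability, only its second coordinate does. Hence $\limsup A_m(\alpha)>\alpha$.

Suppose finally that $mu^3\to\infty$, but $\delta\ge\delta':=b\sqrt{u/m}$ along a subsequence, for some fixed $b>0$. Modify $\mathrm{LRR}_{r_0}$ so that, independently for each $i$ and with probability $\delta'$, it puts $S_i$ first. This mechanism is $(\varepsilon,\delta')$-DP.

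Write $p=p_{r_0}$. The top-$r_0$ count is now $\mathrm{Bin}(m,\,p+\delta'(1-p))$, and $\delta'/p\to0$. Thus $Z(p)-\mathbb EZ(p)$ is asymptotically standard normal, while
$$\mathbb EZ(p)=\delta'\sqrt{m(1-p)/p}=b\sqrt{(1-u)/\lambda}\ge b/\sqrt{2\lambda}.$$
Again $\limsup A_m(\alpha)>\alpha$. $\square$

## B Limitations

The constant $C$ in Theorem 1 is not made explicit, so the theorem does not by itself justify an uncorrected audit with a few hundred NIDs. Theorem 3 shows that, for fixed $\varepsilon$, the conditions under which the error terms vanish are sharp. We do not claim that their rates of decay are optimal. Our results cover the choice of a rank threshold shared by all identifiers. They do not cover choosing the attack score or the number of guesses after seeing the ranks.
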